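# Convex Bayes Factors in Genetic Association Analysis: Matching the Exact Evidence under Arbitrary LD with Twice the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bayes factor of a multi-SNP regression model, which under a spike-and-slab prior is a sum over exponentially many causal configurations. We replace it by a convex program built from single-SNP Bayes factors. The replacement has null expectation at most one. For every linkage disequilibrium (LD) matrix and every prior with independent, square-integrable effects, its expected logarithm at sample size $2n$ is at least that of the exact Bayes factor at sample size $n$. We then derive a statistic that uses no prior and gives the same guarantee for all exchangeable, sign-symmetric priors at once, up to a calibration cost of $\sqrt{2\log p}$ on the $z$-score scale for $p$ SNPs. The factor two is sharp for both statistics. With a factor $2+\epsilon$, the calibration cost falls to $O(\sqrt{\log\log p})$. We apply these results to SNP set testing at stringent significance levels and to polygenic prediction.

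## 1 Introduction

Bayesian multi-SNP regression is widely used for SNP set testing, fine-mapping and polygenic prediction. Its main difficulty is computational. Wen (2015) derived analytic Bayes factors for normal priors in the linear mixed model (LMM), and combined the burden, SKAT and one-causal-variant models by model averaging. For a spike-and-slab prior on $p$ SNPs, the same approach leads to $2^p$ models, which are explored by MCMC. Wen also pointed to the lack of an efficient frequentist test that is optimal for both common and rare variant signals, and Sun and Lin (2017) asked for SNP set tests that are optimal under arbitrary sparsity and correlation. Behind these remarks lies one question. How much of the evidence in the exact Bayesian analysis can be recovered in polynomial time, when LD is arbitrary and the genetic architecture is unknown?

Existing theory answers this question for restricted designs. Mukherjee and Sen (2022) proved that the mean-field approximation to the log Bayes factor is correct to leading order when the squared off-diagonal entries of the Gram matrix sum to $o(p)$. Local LD violates this condition, and Qiu (2023) showed that the approximation can fail even for Gaussian designs. For those designs, Celentano and Montanari (2022) showed that convex estimators generally fall short of the Bayes estimator at equal sample size. Detection boundaries are known for orthogonal, weakly correlated and certain structured designs (Donoho and Jin, 2004; Ingster et al., 2010; Arias-Castro et al., 2011; Kotekal and Gao, 2021). Abdalla et al. (2026) treat general signal sets at fixed error probabilities, under a regularity condition relative to an orthonormal family.

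In this paper, we place no condition on LD, and we measure the cost of an approximation by the additional sample size that it requires. We first show that a convex program recovers the full expected evidence of the exact Bayes factor when the sample size is doubled (Proposition 1). The inequality is non-asymptotic and has no remainder term. We then show that the prior need not be known. It suffices to measure the distance from the observed $z$-scores to those whose first few even moments are no larger than the Gaussian ones (Propositions 2 and 3). The same projection gives a SNP set test that we compare with the Neyman–Pearson test (Proposition 4), and a polygenic score that we compare with the posterior mean (Proposition 5). We know of no earlier guarantees of this kind for arbitrary designs.

Several ingredients are classical. The change of measure in Lemma 1 is the Gaussian log-Harnack inequality (see Bobkov et al., 2001). Exponential bounds from infimal convolutions go back to Maurey (1991). Our projection resembles the dual form of SLOPE (Bogdan et al., 2015). The new step is an identity showing that, after Gaussian smoothing, the exact Bayes factor can be compared with one that ignores LD.

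## 2 Model and Notations

We start from the LMM of Wen (2015),
$$y_0=X\boldsymbol\alpha+G_0\beta+u+e_0,\qquad u+e_0\sim \mathrm N(0,\tau^{-1}\Sigma),\qquad \Sigma=I+\lambda K,$$
with a flat prior on $\boldsymbol\alpha$. As in Lemma 1 of that paper, we take $\lambda$ and $\tau$ as known. We whiten the data, project out the covariates and rescale each genotype column. The model becomes
$$y=\sqrt n\,Gb+e,\qquad e\sim \mathrm N(0,I),\tag{2.1}$$
where $G$ has unit columns $g_1,\dots,g_p$, $p\ge2$, and $b$ is the vector of standardized effects. The LD matrix $R=G'G$ is an arbitrary correlation matrix and may be singular.

The $z$-scores $z=G'y\sim \mathrm N(\sqrt nRb,R)$ are sufficient, and all our statistics can be computed from $z$ and $R$. We compare sample sizes by changing $n$ with $R$ and the law of $b$ fixed. Doubling $n$ is thus equivalent to repeating the study once with the same design.

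Let $b$ have a prior $\Pi$ with $E\|b\|^2<\infty$. We write $P_n,E_n$ for the joint law of $(b,y)$, so that $P_0$ is the null law. We call $\Pi$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are i.i.d. spike-and-slab priors with centered normal slabs, their hierarchical versions, and any fixed list of effect sizes placed at random positions with random signs.

The exact Bayes factor and its *expected evidence* are
$$\mathrm{BF}_n(y)=\int\exp\Big(\sqrt n\,y'Gb-\frac n2\,b'Rb\Big)\,\Pi(db),\qquad \mathcal E(n)=E_n\log \mathrm{BF}_n .$$
A statistic $T\ge0$ with $E_0T\le1$ is called an *e-value*. Jensen's inequality gives
$$E_n\log T\le\mathcal E(n)\quad\text{for every e-value }T.\tag{2.2}$$
Hence $\mathcal E(n)$ is the most evidence obtainable with the true prior and unlimited computation (Grünwald et al., 2024).

We also use the Bayes factor that would be obtained by ignoring LD, and the term that it omits:
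$$B_c(x)=\int\exp\Big(c\,x'Gb-\frac{c^2}2\|b\|^2\Big)\,\Pi(db),\qquad \Delta=b'Rb-\|b\|^2=\sum_{i\ne j}R_{ij}b_ib_j .$$
For independent effects, $B_c$ is a product of $p$ single-SNP Bayes factors. Finally, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\zeta_\alpha=\bar\Phi^{-1}(\alpha)$.

## 3 Model Comparison by Convex Programming

For a study of size $N$, define the *convex Bayes factor* by
$$\log \mathrm{CBF}_N(y)=\min_x\Big\{\log B_{\sqrt N/2}(x)+\frac12\|y-x\|^2\Big\}.\tag{3.1}$$
The first term is the log Bayes factor that ignores LD and halves the prior effect sizes. The objective is smooth and strongly convex. For a spike-and-slab prior with inclusion probabilities $\pi_j$ and slabs $\mathrm N(0,\phi_j^2)$,
$$B_{\sqrt N/2}(x)=\prod_{j=1}^p\Big[1-\pi_j+\frac{\pi_j}{\sqrt{1+\omega_j}}\exp\Big(\frac{\omega_j(g_j'x)^2}{2(1+\omega_j)}\Big)\Big],\qquad \omega_j=\frac{N\phi_j^2}4,$$
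so (3.1) can be evaluated to any accuracy in polynomial time. Our first result is proved in Appendix A.

**PROPOSITION 1.** *Let the effects be independent with mean zero. For every LD matrix, $\mathrm{CBF}_N$ is an e-value, and for every $n$,*
$$\mathcal E(n)\ \le\ E_{2n}\log \mathrm{CBF}_{2n}\ \le\ \mathcal E(2n).$$

**Remark 1.** The priors may differ between SNPs, for example by allele frequency or annotation. A nonzero prior mean $\mu$ is also allowed. Apply (3.1) to $y-\sqrt NG\mu$ with the centered prior, and multiply the resulting CBF by $\exp(\sqrt Ny'G\mu-N\mu'R\mu/2)$. The product is an e-value. The exact Bayes factor factorizes in the same way, so both inequalities persist.

**Remark 2.** The proof shows that $\log\mathrm{CBF}_N$ lies below the mean-field variational bound (Carbonetto and Stephens, 2012) for the halved prior, evaluated at an explicit product distribution. Coordinate ascent started from that distribution therefore inherits Proposition 1, although its objective is not concave.

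### 3.1 A statistic that requires no prior

Let $J=\lceil\log_2p\rceil$, and define
$$A=\Big\{x:\ \frac1p\sum_{j=1}^p(g_j'x)^{2k}\le(2k-1)!!,\ \ k=1,\dots,J\Big\},\qquad D(y)=\min_{x\in A}\|y-x\|.\tag{3.2}$$
This is a convex program with $J$ norm constraints and no tuning parameter. Let $m$ be the smallest median of $D$ under the null. The next two results are proved in Appendix B.

**PROPOSITION 2.** *Statements (i) and (ii) hold for every LD matrix.*

*(i) $P_0(D>m+r)\le\bar\Phi(r)$ for all $r\ge0$, and $m\le\zeta_{1/(2p)}\le\sqrt{2\log p}$.*

*(ii) For every symmetric prior and all $N>n$,*
$$\frac12E_ND^2\ \ge\ \Big(\frac Nn-1\Big)\mathcal E(n).$$
*In particular, $\frac12E_{2n}D^2\ge\mathcal E(n)$.*

*(iii) For each $t\in[1,2)$, there are a design and a symmetric prior with $\frac12E_{tn}D^2<\mathcal E(n)$. There are also a design and a prior as in Proposition 1 with $E_{tn}\log\mathrm{CBF}_{tn}<\mathcal E(n)$.*

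When $b$ is known, $\sqrt{2\mathcal E(n)}$ is the mean of the optimal $z$-score, so it is the natural benchmark on that scale. By (i), $Z=(D-m)_+$ is a conservative one-sided $z$-score. By (ii),
$$(E_{2n}Z^2)^{1/2}\ \ge\ \sqrt{2\mathcal E(n)}-m$$
for all symmetric priors simultaneously.

**Remark 3.** The statistic also yields an e-value, $T=\exp(Z^2/2)/(2+Z^2)$. This function increases in $Z$, so (i) gives $E_0T\le(1+\sqrt\pi)/4<1$. The function $v/2-\log(2+v)$ is convex and increasing for $v\ge0$, so
$$E_{2n}\log T\ \ge\ \frac v2-\log(2+v),\qquad v=\big(\sqrt{2\mathcal E(n)}-m\big)_+^2 .$$
The right side is $(1-o(1))\mathcal E(n)$ whenever $\mathcal E(n)/(1+m^2)\to\infty$.

**Remark 4.** Effects with a preferred direction are covered at a larger factor. For every i.i.d. prior, $\mathcal E(n)\le\frac12E_{8n}(D^2+Z_b^2)$, where $Z_b=\mathbf 1'z/\sqrt{\mathbf 1'R\mathbf 1}$ is the burden statistic, taken as zero if $\mathbf 1'R\mathbf 1=0$ (Appendix B.2).

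A slightly larger sample size makes the bound on the calibration cost much smaller.

**PROPOSITION 3.** *For $\rho\in(1,2]$, let $A_\rho$ be the convex set (B.3), which involves no prior and has $O(\log\log(p+2)/\log\rho)$ constraints. Let $D_\rho$ be the distance to $A_\rho$, and $m_\rho$ its smallest null median. For every LD matrix, $P_0(D_\rho>m_\rho+r)\le\bar\Phi(r)$ for $r\ge0$. Moreover, for a universal constant $C$, every symmetric prior and all $N>\rho^2n$,*
$$m_\rho^2\le C\,\frac{\log\log(p+2)}{\log\rho},\qquad \frac12E_ND_\rho^2\ge\Big(\frac N{\rho^2n}-1\Big)\mathcal E(n).$$

### 3.2 Connection with frequentist test statistics

If $A$ is replaced by $\{x:G'x=0\}$, then $D^2$ becomes the multivariate Wald statistic. The first constraint in (3.2) requires the equally weighted SKAT statistic (Wu et al., 2011) to be at most its null mean. The last constraint bounds the largest $z$-score by a multiple of $\sqrt{\log p}$, as the minimum $p$-value test does. Together the constraints imply
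$$\frac1p\sum_{j=1}^p\cosh(a\,g_j'x)\,\exp(-a^2/2)\le1\tag{3.3}$$
for every $a\ge0$. The left side is the one-causal-variant Bayes factor of Servin and Stephens (2007) and Wen (2015) for an effect $\pm a$. Thus $D$ measures how far the data lie from a set on which no such Bayes factor favors association.

## 4 Genetic Association Analysis with the Projection

### 4.1 SNP set testing

Genome-wide testing uses very small significance levels, so a power comparison should not deteriorate as the level decreases. We compare a study of size $N=tn$ with one of size $n$, in two settings:

- The prior is symmetric and unknown, and $A$ is given by (3.2).
- The prior is known, with independent mean-zero effects, and $A=\{x:B_c(x)\le1\}$ with $c=n/\sqrt N$. In this setting $m=0$.

In both settings, $D$ denotes the distance to $A$ and $m$ its smallest null median. The test that rejects when $D>m+\zeta_\alpha$ has level at most $\alpha$, for $\alpha\le1/2$, and needs no permutations. Let $\mathrm{Pow}(N,\alpha)$ be its power under $P_N$. Let $\mathrm{Pow}^*(n,\alpha)$ be the power of the Neyman–Pearson test based on $\mathrm{BF}_n$. The following result is proved in Appendix C.

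**PROPOSITION 4.** *In either setting, the following hold.*

*(i) Fix $t>2$. Along any sequence of designs, priors and sample sizes with $\alpha\to0$, $m=o(\zeta_\alpha)$ and $n\Delta=o_P(\zeta_\alpha^2)$,*
$$\mathrm{Pow}(tn,\alpha)\ge \mathrm{Pow}^*(n,\alpha)-o(1).$$

*(ii) For each $\epsilon>0$ there are $t_0$ and $\alpha_0>0$, depending only on $\epsilon$, with the following property. Let the effects be independent scale mixtures of centered normals, with atoms at zero allowed. For every LD matrix, every $n$, every $t\ge t_0$, and every $\alpha\le\alpha_0$ with $m\le\zeta_\alpha$,*
$$\mathrm{Pow}(tn,\alpha)\ge \mathrm{Pow}^*(n,\alpha)-\epsilon .$$

**Remark 5.** The condition $m\le\zeta_\alpha$ is automatic for a known prior. For the prior-free test it holds whenever $\alpha\le1/(2p)$. To interpret the condition on $\Delta$, suppose that the effects are independent with variances $\omega_j$. The mean shift of the SKAT statistic $\sum\omega_jz_j^2$, in null standard deviations, is $\nu=n(\sum_{i,j}\omega_i\omega_jR_{ij}^2/2)^{1/2}$, and $\mathrm{Var}(n\Delta)\le4\nu^2$. The condition therefore holds if $\nu=o(\zeta_\alpha^2)$.

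### 4.2 Polygenic prediction

Let $\hat x$ be the point of the set (3.2) nearest to $y$. The residual $y-\hat x$ lies in the column space of $G$, so it equals $G\hat b$ for some $\hat b$. We use $\hat b$ as the weights of a polygenic score. Its accuracy is its correlation with the genetic value in a population with LD matrix $R$:
$$\mathrm{Acc}(N)=\frac{E_N(\hat b'Rb)}{h\,\{E_N(\hat b'R\hat b)\}^{1/2}},\qquad h^2=E(b'Rb)>0 .$$
Let $\mathrm{Acc}^*(n)$ be the largest accuracy of any estimator at sample size $n$. It is attained by the posterior mean under the true prior. The following result is proved in Appendix D.

**PROPOSITION 5.** *For every LD matrix, every symmetric prior and all $N>n$,*
$$\mathrm{Acc}(N)\ \ge\ \Big(1-\sqrt{n/N}\Big)\mathrm{Acc}^*(n)-\frac{m+1}{h\sqrt N}.$$

The last term vanishes when $Nh^2/\log p\to\infty$. A single estimator therefore attains any fixed fraction, below one, of the Bayes accuracy with a constant multiple of the sample size. Neither sparsity nor a restricted eigenvalue condition is needed.

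## 5 Analytic Illustration

The average of the burden, SKAT and one-causal-variant Bayes factors has no constant-factor guarantee. Take $R=I$, equal SNP weights and $p=k^2$. Place $k$ effects of size $\sqrt n|b_j|=2\sqrt{\log(2p)}$ at random positions with random signs. There are at most $(2p)^k$ equally likely configurations. Keeping only the true one in $\mathrm{BF}_n$ gives
$$\mathcal E(n)\ \ge\ \frac n2\|b\|^2-k\log(2p)\ =\ \sqrt p\,\log(2p).\tag{5.1}$$

For any choice of prior effect variances, the three log Bayes factors are at most
$$\frac12Z_b^2,\qquad \frac p4\Big(\frac{\|z\|^2}p-1\Big)^2,\qquad \frac12\max_jz_j^2,$$
respectively. The logarithm of any average is at most the sum of these terms. At sample size $tn$ with $t\ge1$, that sum has expectation $O(t^2\log^2p)$. Matching (5.1) thus requires $t$ of order at least $p^{1/4}/\sqrt{\log p}$, even with the best model weights. By contrast, the prior-free e-value of Remark 3 attains $(1-o(1))\mathcal E(n)$ at $t=2$.

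## 6 Discussion

We have shown that, whatever the LD, the computational cost of Bayesian multi-SNP model comparison is at most a doubling of the sample size, when measured by expected evidence. For symmetric priors, ignorance of the genetic architecture adds only a small calibration cost.

The results have limits. They assume Gaussian errors and known variance components, and they measure performance on average over the prior. The factor two is sharp for our statistics, but we have not proved a lower bound for all polynomial-time methods. In Proposition 4, factors near two require a condition on $\Delta$, and the version without that condition has a larger constant. Finally, we do not approximate posterior inclusion probabilities, so the analogous question for fine-mapping remains open.

## Appendix A Convex Bayes Factor Derivation

### A.1 Comparison with a smaller study

Fix $N>n$, and put
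$$\theta=\sqrt{n/N},\qquad \sigma=\sqrt{1-\theta^2},\qquad \kappa=\sigma/\theta=\sqrt{N/n-1},\qquad c=\theta\sqrt n=n/\sqrt N .$$
Let $(b,y)\sim P_N$, and let $w=\theta y+\sigma e^*$, where $e^*\sim\mathrm N(0,I)$ is independent. Then $(b,w)\sim P_n$. Define
$$f(w)=\int\exp\Big(\sqrt n\,w'Gb-\frac n2b'Rb+\frac{c^2}2\Delta\Big)\Pi(db)=\mathrm{BF}_n(w)\,E\big[\exp(c^2\Delta/2)\mid w\big].\tag{A.1}$$
Substitute $\theta x+\sigma e^*$ for $w$ in the integral and average over $e^*$. The coefficient of $b'Rb$ in the exponent becomes $(n\sigma^2-n+c^2)/2=0$. Hence, for every fixed $x$,
$$Ef(\theta x+\sigma e^*)=B_c(x).\tag{A.2}$$

**LEMMA 1.** *If $E\Delta=0$, then*
$$\mathcal E(n)\le E_N\inf_x\Big\{\log B_c(x)+\frac{\|y-x\|^2}{2\kappa^2}\Big\}.$$

*Proof.* The function $\log\mathrm{BF}_n(w)$ is integrable, since it lies between an affine function of $w$ and $\|w\|^2/2$. By (A.1) and Jensen's inequality,
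$$\log f(w)\ge\log\mathrm{BF}_n(w)+\frac{c^2}2E[\Delta\mid w].$$
Therefore $E\log f(w)\ge\mathcal E(n)$.

Given $y$, the law of $w$ is $Q=\mathrm N(\theta y,\sigma^2I)$. Its Kullback–Leibler divergence from $Q'=\mathrm N(\theta x,\sigma^2I)$ is $\|y-x\|^2/(2\kappa^2)$. The Gibbs inequality states that $E_Q\log f\le\log E_{Q'}f+\mathrm{KL}(Q\|Q')$. Together with (A.2), it gives
$$E[\log f(w)\mid y]\le\log B_c(x)+\frac{\|y-x\|^2}{2\kappa^2}$$
for every $x$. Take the infimum over $x$, and then the expectation over $y$. ∎

### A.2 Proof of Proposition 1

Independent centered effects have $E\Delta=0$. For $N=2n$ we have $\kappa=1$ and $c=\sqrt N/2$, so Lemma 1 gives the lower bound.

Let $x$ be the minimizer in (3.1). Define
$$Q(db)=\exp\big(c\,x'Gb-c^2\|b\|^2/2\big)\,\Pi(db)/B_c(x),\qquad \mu=E_Qb .$$
The first-order condition is $y-x=cG\mu$. Also,
$$\log B_c(x)=c\,x'G\mu-\frac{c^2}2E_Q\|b\|^2-\mathrm{KL}(Q\|\Pi).$$
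Substituting $x=y-cG\mu$ gives
$$\log\mathrm{CBF}_N(y)=c\,y'G\mu-\frac{c^2}2\big(\mu'R\mu+E_Q\|b\|^2\big)-\mathrm{KL}(Q\|\Pi).$$
Since $Q$ is a product measure, $E_Q(b'Rb)=\mu'R\mu+\sum_j\mathrm{Var}_Q(b_j)\le\mu'R\mu+E_Q\|b\|^2$. By this bound and the Gibbs inequality,
$$\log\mathrm{CBF}_N(y)\le E_Q\Big[c\,y'Gb-\frac{c^2}2b'Rb\Big]-\mathrm{KL}(Q\|\Pi)\le\log\mathrm{BF}_{N/4}(y).$$
The middle expression is the mean-field bound of Remark 2. Since $E_0\mathrm{BF}_{N/4}=1$, $\mathrm{CBF}_N$ is an e-value. The upper bound now follows from (2.2). ∎

## Appendix B The Prior-Free Statistic

We use four published results. Throughout, $e\sim\mathrm N(0,I)$.

- **(F1)** If $F$ is convex and $F(e)$ is integrable, then $P\{F(e)\le EF(e)\}\ge1/2$ (Kwapień, 1994).
- **(F2)** If $S_1,S_2$ are closed, convex and symmetric about the origin, then $P(e\in S_1\cap S_2)\ge P(e\in S_1)P(e\in S_2)$ (Royen, 2014).
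- **(F3)** If $P(e\in S)\ge\Phi(a)$, then $P\{\mathrm{dist}(e,S)\le r\}\ge\Phi(a+r)$ for $r\ge0$ (Borell, 1975).
- **(F4)** If $s_1,\dots,s_p$ are fixed, $\pi$ is a uniform permutation, and $F_1,\dots,F_p$ are nonnegative and nondecreasing, then $E\prod_iF_i(s_{\pi(i)})\le\prod_iEF_i(s_{\pi(i)})$ (Joag-Dev and Proschan, 1983).

Write $\mu_k(x)=p^{-1}\sum_j(g_j'x)^{2k}$, so that $E\mu_k(e)=(2k-1)!!$.

### B.1 Proof of Proposition 2(i) and (ii)

By (F1), each constraint in (3.2) has null probability at least $1/2$. By (F2), $P(e\in A)\ge2^{-J}\ge1/(2p)$. Applying (F3) to $A$ gives $m\le\zeta_{1/(2p)}$. This is at most $\sqrt{2\log p}$, because $\bar\Phi(r)\le\frac12\exp(-r^2/2)$. Applying (F3) to $\{D\le m\}$ gives the tail bound, since $D$ is 1-Lipschitz. This proves (i).

Let $x\in A$. By the arithmetic–geometric mean inequality, $(2J-1)!!\le J^J$. Hence
$$\max_j(g_j'x)^2\le\{p\,(2J-1)!!\}^{1/J}\le2J .$$
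For $k\ge J$, it follows that $\mu_{k+1}(x)\le(2k+1)\mu_k(x)$. By induction, $\mu_k(x)\le(2k-1)!!$ for every $k$. Summing the power series of $\cosh$ proves (3.3) for every $a$.

Now let the prior be symmetric, and condition on the ordered magnitudes $a_1,\dots,a_p$ of $cb$. Their positions and signs are uniform and independent. The conditional contribution to $B_c(x)$ is
$$E\prod_i\cosh\big(a_i|g_{\pi(i)}'x|\big)\exp(-a_i^2/2)\ \le\ \prod_i\Big\{\frac1p\sum_j\cosh(a_i\,g_j'x)\exp(-a_i^2/2)\Big\}\ \le\ 1,\tag{B.1}$$
by (F4) and (3.3). Thus $B_c\le1$ on $A$ for every $c$. Sign symmetry gives $E\Delta=0$. In Lemma 1, choose $x$ to be the projection of $y$ onto $A$. This gives $\mathcal E(n)\le E_ND^2/(2\kappa^2)$, which is (ii). ∎

### B.2 Comparing priors

Write $\tilde b\preceq b$ if $EF(\tilde b)\le EF(b)$ for every convex $F$, and mark quantities for the law of $\tilde b$ with a tilde. A log Bayes factor is convex in $y$. By (2.2),
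$$\tilde b\preceq b\quad\Longrightarrow\quad\tilde{\mathcal E}(n)\le E_n\log\widetilde{\mathrm{BF}}_n\le\mathcal E(n).\tag{B.2}$$

To prove Remark 4, let the effects be i.i.d. with mean $\mu$, and let $b^*$ be an independent copy of $b$. The law of $\tilde b=(b-b^*)/2$ is symmetric. The function $b\mapsto E_eD^2(\sqrt{8n}\,Gb+e)$ is even and convex, so
$$E_{8n}D^2\ge\tilde E_{8n}D^2\ge2\tilde{\mathcal E}(4n).$$
Since $b-\mu\mathbf 1\preceq2\tilde b$, (B.2) shows that $\tilde{\mathcal E}(4n)$ is at least the evidence of the centered prior at sample size $n$. The remaining part of $\mathcal E(n)$ is $n\mu^2\mathbf 1'R\mathbf 1/2$, which is at most $E_{8n}Z_b^2/2$. ∎

### B.3 Proof of Proposition 3

Put $a_0=2^{-7}$ and $t_p=\sqrt{2\log(2p)}$. Let $\delta_k(x)=\mu_k(x)-(2k-1)!!$ and $V(x)=2\sum_{k\ge2}\delta_k(x)_+/(2k)!$. Define $A_\rho$ by the constraints
$$\delta_1(x)+a_0^2V(x)\le0,\qquad \max_j|g_j'x|\le t_p,\qquad \text{(3.3) for all }a\in\rho^{\mathbb Z}\cap(a_0,2t_p).\tag{B.3}$$
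Each constraint defines a closed, symmetric convex set.

*Null distribution.* Let $s=\|R\|_F/p$. For an even function $F$, the Hermite expansion gives $\mathrm{Cov}\{F(g_i'e),F(g_j'e)\}\le R_{ij}^2\,\mathrm{Var}\,F(g_1'e)$. Hence $\mathrm{Var}\,\delta_k(e)\le s^2(4k-1)!!$, and
$$EV(e)\le2s\sum_{k\ge2}\frac{\sqrt{(4k-1)!!}}{(2k)!}\le\sqrt2\,s=:s_1,$$
since the series is less than $0.7$.

The variable $\delta_1(e)$ is a weighted sum of independent centered $\chi^2_1$ variables. Its variance is $s_1^2$, and its fourth moment is at most $15s_1^4$. By Hölder's inequality, its negative part has mean at least $s_1/(2\sqrt{15})\ge s_1/8$. The Paley–Zygmund inequality then gives $P\{\delta_1(e)\le-s_1/16\}\ge2^{-8}$. Markov's inequality gives $P\{a_0^2V(e)>s_1/16\}\le2^{-10}$. So the first constraint has probability at least $2^{-9}$.

The second constraint has probability at least $1/2$ by a union bound. There are $L\le1+\log(256\,t_p)/\log\rho$ further constraints, and each has probability at least $1/2$ by (F1). By (F2), $P(e\in A_\rho)\ge2^{-L-10}$. As in B.1, (F3) gives the tail bound and $m_\rho^2\le2(L+9)\log2$.

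*Evidence.* On $A_\rho$, inequality (3.3) holds for all $a\in\rho^{\mathbb Z}$. For $a\le a_0$, this follows from
$$\frac1p\sum_j\cosh(a\,g_j'x)-\exp(a^2/2)=\sum_{k\ge1}\frac{a^{2k}\delta_k(x)}{(2k)!}\le\frac{a^2}2\{\delta_1(x)+a_0^2V(x)\}.$$
For $a\ge2t_p$, it follows from $\cosh(at_p)\le\exp(a^2/2)$.

Put $c=\rho^2n/\sqrt N$. Obtain $\tilde b$ from $b$ by keeping the signs and rounding each nonzero $c|b_j|$ down to an integer power of $\rho$. The law of $\tilde b$ is symmetric, and (B.1) gives $\tilde B_c\le1$ on $A_\rho$.

Averaging a convex function over independent signs gives a function that is even and convex in each coordinate, and hence nondecreasing in each magnitude. Thus $\tilde b\preceq b\preceq\rho\tilde b$. We now use the convexity of $D_\rho^2$, then Lemma 1 with $\rho^2n$ in place of $n$, and then (B.2):
$$\frac12E_ND_\rho^2\ge\frac12\tilde E_ND_\rho^2\ge\Big(\frac N{\rho^2n}-1\Big)\tilde{\mathcal E}(\rho^2n)\ge\Big(\frac N{\rho^2n}-1\Big)\mathcal E(n).\qquad∎$$

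### B.4 Proof of Proposition 2(iii)

Take $G=I$, $\ell=\sqrt{2\log p}$ and $k=\lceil\log p\rceil$, and let $p\to\infty$. Place $k$ effects of size $\sqrt n|b_j|=\sqrt2\,\ell$ at random positions with random signs. The first inequality in (5.1) gives $\mathcal E(n)\ge(1-o(1))k\ell^2/2$.

Let $y=\sqrt{tn}\,b+e$, and let $\xi_1\ge\dots\ge\xi_p$ be the ordered values of $|e_j|$. Fix $\delta\in(0,1)$. With probability tending to one, $\xi_1\le(1+\delta)\ell$, and each interval $[i,i+1]\subset[0,(1-\delta)\ell]$ with integer $i$ contains more than $k$ of these values. The latter holds because each count is binomial with mean at least a positive power of $p$. Consequently, $\xi_1$ and $\xi_k$ are both $\ell+o_P(\ell)$, and $\max_i(\xi_i-\xi_{i+k})=o_P(\ell)$.

Match the causal coordinates of $y$, in absolute value, to $\xi_1,\dots,\xi_k$. The squared cost is $k\ell^2\{(\sqrt{2t}-1)^2+o_P(1)\}$. The $i$th largest non-causal $|y_j|$ lies in $[\xi_{i+k},\xi_i]$, and we match it to $\xi_{i+k}$. The further squared cost is at most
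$$\sum_i(\xi_i-\xi_{i+k})^2\le k\,\xi_1\max_i(\xi_i-\xi_{i+k})=o_P(k\ell^2).$$
The function $D$ is 1-Lipschitz and invariant under signed permutations, and $D(e)=O_P(\ell)$ by (i). Hence $D(y)^2\le k\ell^2\{(\sqrt{2t}-1)^2+o_P(1)\}$. The bound $D(y)\le D(e)+\sqrt{2tk}\,\ell$ makes $D(y)^2/(k\ell^2)$ uniformly integrable. Since $(\sqrt{2t}-1)^2<1$, the first claim follows.

For the second claim, take $G=I$, $b_1=\pm1$ with equal probabilities, and all other effects zero. Then $\mathcal E(n)\ge n/2-\log2$. In (3.1), choose $x_1=y_1/2$ and $x_j=y_j$ for $j>1$. This gives $E_N\log\mathrm{CBF}_N\le N/4+O(\sqrt N)$, which is smaller than $\mathcal E(n)$ for $N=tn$ and large $n$. ∎

## Appendix C Power of the SNP Set Test

In the second setting of Section 4.1, $\log B_c$ is convex. Its null mean is at most zero, since each single-SNP factor has null mean one. By (F1), $m=0$. In both settings, (F3) gives the stated level, and $B_c\le1$ on $A$. We use the notation of Appendix A.1.

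**LEMMA 2.** *For $r\ge0$ and real $s$,*
$$P\{D(y)\le r,\ f(w)\ge1/\bar\Phi(s)\}\le\bar\Phi(s-r/\kappa).$$

*Proof.* Condition on $y$ with $D(y)\le r$, and let $x$ be its projection onto $A$. By (A.2) and Markov's inequality, the set $\{f\ge1/\bar\Phi(s)\}$ has probability at most $\bar\Phi(s)$ under $\mathrm N(\theta x,\sigma^2I)$. The conditional law of $w$ is a shift of this law by at most $r/\kappa$ standard deviations. The Neyman–Pearson lemma gives the bound. ∎

The next lemma shows that $\Delta$ is large only when the evidence is also large.

**LEMMA 3.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every design and all independent scale mixtures of centered normals,*
$$P\{n|\Delta|>C_\eta(1+\log_+\mathrm{BF}_n(w))\}\le6\eta .$$

*Proof.* Write $b_j=\phi_j\xi_j$, where the scales $\phi_j$ and the standard normal variables $\xi_j$ are all independent. Put $v_j=\sqrt n\,\phi_jg_j$, $S=\sum_jv_jv_j'$ and $u=\sum_j\xi_jv_j$. Then $w=u+\tilde e$, where $\tilde e\sim\mathrm N(0,I)$ is independent of $(\phi,\xi)$.

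Let $M$ maximize $E\log\{1+\mathrm{tr}(MS)\}$ over positive semidefinite matrices with $\|M\|_F\le1$. Put
$$q_j=v_j'Mv_j,\qquad q=\sum_jq_j,\qquad H=E[S/(1+q)].$$
First-order optimality gives $\mathrm{tr}(HM_1)\le\mathrm{tr}(HM)\le1$ for every feasible $M_1$. Taking $M_1$ proportional to $H$ shows that $\|H\|_F\le1$.

We first bound $\Delta$ in terms of $q$. Choose $q_0$ with $P(q<q_0)\le\eta\le P(q\le q_0)$, and let $H_j=E[v_jv_j'/(1+q_0+q_j)]$. The event $\{q-q_j\le q_0\}$ is independent of $v_j$ and has probability at least $\eta$. So $H-\eta\sum_jH_j$ is positive semidefinite, and
$$\sum_{i\ne j}E\frac{(v_i'v_j)^2}{(1+q_0+q_i)(1+q_0+q_j)}=\sum_{i\ne j}\mathrm{tr}(H_iH_j)\le\Big\|\sum_jH_j\Big\|_F^2\le\eta^{-2}.$$
On $\{q\ge q_0\}$, each factor in the denominator is at most $2(1+q)$. Also, $E[(n\Delta)^2\mid\phi]=2\sum_{i\ne j}(v_i'v_j)^2$. Therefore $E[(n\Delta)^2(1+q)^{-2};\,q\ge q_0]\le8\eta^{-2}$. With probability at least $1-2\eta$,
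$$n|\Delta|\le\sqrt8\,\eta^{-3/2}(1+q).\tag{C.1}$$

We next bound $q$ in terms of the evidence. The statistic $T=\exp\{(w'Mw-\mathrm{tr}M)/4-1/8\}$ is an e-value, because $\log E\exp\{a(\xi_1^2-1)\}\le2a^2$ for $0\le a\le1/4$. Each of the following four statements fails with probability at most $\eta$.

1. $\mathrm{BF}_n(w)\ge\eta T$. Indeed, $P_n(\mathrm{BF}_n<\eta T)=E_0[\mathrm{BF}_n;\,\mathrm{BF}_n<\eta T]\le\eta$.
2. $u'Mu\ge\eta^2q/4$. Given $\phi$, the left side is a nonnegative combination of independent $\chi^2_1$ variables with mean $q$. If $q>0$, then $E[\exp(-a\,u'Mu/q)\mid\phi]\le(1+2a)^{-1/2}$. Apply Markov's inequality with $a=2/\eta^2$.
3. $2u'M\tilde e\ge-u'Mu/2-2/\eta$. Given $u$, the variance of $u'M\tilde e$ is at most $u'Mu$. Apply Chebyshev's inequality and $2\sqrt{a/\eta}\le a/2+2/\eta$.
4. $\tilde e'M\tilde e-\mathrm{tr}M\ge-\sqrt{2/\eta}$, by Chebyshev's inequality.

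When all four hold, $\log\mathrm{BF}_n(w)\ge\eta^2q/32-C'_\eta$, where $C'_\eta$ depends only on $\eta$. Combining this with (C.1) proves the lemma. ∎

*Proof of Proposition 4.* Apply the Neyman–Pearson test to $w$. For $L>0$, the probability that it rejects while $\mathrm{BF}_n(w)<L$ is at most $\alpha L$. Hence
$$P\{\mathrm{BF}_n(w)\ge L\}\ge\mathrm{Pow}^*(n,\alpha)-\alpha L.\tag{C.2}$$
For any event $\mathcal G$, Markov's inequality gives
$$P\{P(\mathcal G\mid w)<1/2\}\le2P(\mathcal G^c).\tag{C.3}$$
Recall that $c^2=n/t$, $\kappa^2=t-1$, and $\zeta_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

(i) Since $\kappa>1$, we can choose $\delta>0$ with $\sqrt{1-2\delta}>1/\kappa$. The event $\mathcal G=\{c^2\Delta/2\ge-\delta\log(1/\alpha)\}$ has probability tending to one. Use (A.1), (C.3), and (C.2) with $L=\alpha^{-(1-\delta)}$. With probability at least $\mathrm{Pow}^*(n,\alpha)-o(1)$,
$$f(w)\ge\tfrac12\alpha^{-(1-2\delta)}=:1/\bar\Phi(s),\qquad\text{where } s\sim\sqrt{1-2\delta}\,\zeta_\alpha .$$
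For $r=m+\zeta_\alpha$, we have $s-r/\kappa\to\infty$. Lemma 2 proves the claim.

(ii) We may assume $\epsilon<1$. Take $\eta=\epsilon/24$ and $t_0=\max(C_\eta,65)$. By Lemma 3, the event
$$\mathcal G=\{c^2|\Delta|\le1+\log_+\mathrm{BF}_n(w)\}$$
has probability at least $1-\epsilon/4$. Use (A.1), (C.3), and (C.2) with $L=\alpha^{-3/4}$. With probability at least $\mathrm{Pow}^*(n,\alpha)-\alpha^{1/4}-\epsilon/2$,
$$f(w)\ge\tfrac14\mathrm{BF}_n(w)^{1/2}\ge\tfrac14\alpha^{-3/8}.$$
For small $\alpha$, the last quantity exceeds $1/\bar\Phi(\zeta_\alpha/2)$. Since $\kappa\ge8$ and $m+\zeta_\alpha\le2\zeta_\alpha$, Lemma 2 gives
$$\mathrm{Pow}(tn,\alpha)\ge\mathrm{Pow}^*(n,\alpha)-\alpha^{1/4}-\epsilon/2-\bar\Phi(\zeta_\alpha/4).$$
Choosing $\alpha_0$ small enough completes the proof. ∎

## Appendix D Accuracy of the Polygenic Score

Let $y_1$ be a study of size $n$. Put $\hat u=E[Gb\mid y_1]$ and $\Lambda=E\|\hat u\|^2$. By the Cauchy–Schwarz inequality, $\mathrm{Acc}^*(n)=\sqrt\Lambda/h$.

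For $n_1>n$, let $y_2$ be a second study of size $n_1-n$, with the same $b$ and independent noise. The pooled data $(\sqrt n\,y_1+\sqrt{n_1-n}\,y_2)/\sqrt{n_1}$ are sufficient and follow (2.1) with sample size $n_1$. The statistic
$$\exp\Big\{\sqrt{n_1-n}\;y_2'\hat u-\frac{n_1-n}2\|\hat u\|^2\Big\}$$
is an e-value with expected logarithm $(n_1-n)\Lambda/2$. By (2.2), $2\mathcal E(n_1)\ge(n_1-n)\Lambda$. Proposition 2(ii), applied at $n_1=\sqrt{nN}$, now gives
$$E_ND^2\ge\Big(\frac N{n_1}-1\Big)(n_1-n)\Lambda=\big(\sqrt N-\sqrt n\big)^2\Lambda.\tag{D.1}$$

Let $y=\sqrt NGb+e$. The function $D$ is convex, $\|G\hat b\|=D(y)$, and $\nabla D(y)=G\hat b/D(y)$ when $D(y)>0$. The inequality $D(e)\ge D(y)+\nabla D(y)'(e-y)$ gives
$$\sqrt N\,\hat b'Rb\ge D(y)^2-D(y)D(e),$$
which also holds when $D(y)=0$. Take expectations and apply the Cauchy–Schwarz inequality to obtain
$$h\sqrt N\,\mathrm{Acc}(N)\ge(E_ND^2)^{1/2}-(E_0D^2)^{1/2}.$$
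By Proposition 2(i), $(E_0D^2)^{1/2}\le m+1$. Together with (D.1), this proves Proposition 5. ∎
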